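# Optimal Classifier Selection from Noisy Data using Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that must return one hypothesis from its class usually minimizes the training error. In the worst case this loses logarithmic factors against the optimal rate of agnostic learning. We show that for linear classifiers, depth removes the loss. Discard as few examples as needed to make the sample consistent, condition any log-concave prior on the rest, and select a deep point of the posterior. The selected classifier attains the optimal agnostic rate in the dimension, the sample size, the confidence and the error of the best classifier. To our knowledge, no proper learner for halfspaces was known to do so. Depth enters the bound only through the additive term $\ln(1/\text{depth})/n$, where earlier bounds multiplied the error by $1/\text{depth}$.

The result holds whenever the hypotheses that are correct on an example form an open convex set. It therefore covers multi-class classification, ranking and regression up to a tolerance, including problems in which uniform convergence fails. Our main tool shows that a log-concave posterior can serve as its own PAC-Bayesian prior.

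**Keywords:** agnostic learning, proper learning, Tukey depth, Bayes point, PAC-Bayesian bounds

## 1. Introduction

Bayesian learning ends with a distribution over hypotheses, but many applications have room for only one hypothesis. Gilad-Bachrach and Burges (2013) proposed selecting a hypothesis that lies deep in the posterior. Let $R$ be the generalization error, $R_S$ the error on a sample $S$ of size $n$, and $D_Q(f)$ the depth of $f$ in the posterior $Q$. They proved that for a prior $P$ and $\kappa>0$, with probability $1-\delta$,

$$R(f)\le \frac{1}{(1-e^{-\kappa})D_Q(f)}\left(\kappa E_{g\sim Q}[R_S(g)]+\frac{KL(Q\|P)+\ln(1/\delta)}{n}\right). \tag{1}$$

This bound does not determine how good a deep hypothesis is. The Tukey depth in a continuous posterior is at most $1/2$, so (1) never falls below twice the training error of $Q$. Moreover, the divergence can be arbitrarily large even for thresholds on the line (Livni and Moran, 2020). We ask whether a single deep hypothesis can generalize as well as the output of any learning algorithm, ensembles included, when nothing is assumed about the noise.

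The benchmark is known. Let $R^*$ be the best error in a class of VC dimension $d$, and let $h=d+\ln(1/\delta)$. For $R^*$ bounded away from $1/2$, the optimal worst-case excess error has order

$$\varepsilon=\sqrt{\frac{R^*h}{n}}+\frac hn . \tag{2}$$

The lower bound is classical (Ehrenfeucht et al., 1989; Devroye and Lugosi, 1995), and Mathiasen et al. (2026) recently matched it. However, for some classes no *proper* learner, meaning one that outputs a member of the class, attains (2) (Hanneke et al., 2024). For halfspaces, proper learning at this rate was known when $R^*=0$ (Bousquet et al., 2020).

We show that depth attains (2) at every noise level. Take a largest consistent subset of the sample, and let $Q$ be a log-concave prior on $\mathbb R^d$ conditioned on that subset. Our main result, Theorem 11, implies that with probability $1-\delta$, every hypothesis $f$ satisfies

$$R(f)\le R^*+c\left(\sqrt{\frac{R^*h}{n}}+\frac{h+\ln(1/D_Q(f))}{n}\right). \tag{3}$$

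Here and below, $c$ is an absolute constant whose value may change between occurrences. The coefficient of $R^*$ is one, and no divergence from the prior appears. Every hypothesis of depth at least $e^{-d}$ attains (2), including the mean and the Tukey median of $Q$.

The first part of this work shows that a log-concave posterior can take the place of the prior in a PAC-Bayesian bound. This also removes the divergence from (1) for posteriors defined by convex losses. The second part proves that the nearly optimal hypotheses have small packing numbers and combines the two facts to obtain (3). Table 1 lists the notation.

| Symbol | Description |
|---|---|
| $\mathcal F$, $P$ | the hypothesis class and the prior |
| $\nu$, $S$ | the data distribution and a sample $(z_1,\dots,z_n)\sim\nu^n$ |
| $C_z$ | the hypotheses that are correct on the example $z$ |
| $R$, $R_S$ | the generalization error and the training error |
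| $R^*$, $\Delta(f)$ | $\inf_{\mathcal F}R$ and the excess error $R(f)-R^*$ |
| $K_I$, $Q_I$ | the version space and the posterior of the examples indexed by $I$ |
| $D_Q(f)$ | the depth of $f$ in $Q$ |
| $h$, $\varepsilon$ | $d+\ln(1/\delta)$ and the rate (2) |

Table 1: Notation

## 2. Depth and Log-Concave Posteriors: Definitions and Properties

We identify each example with the set of hypotheses that are correct on it.

**Definition 1** *A convex problem of dimension $d\ge1$ consists of an open convex set $\mathcal F\subseteq\mathbb R^d$, a probability measure $P$ with a log-concave density $p$ that is positive exactly on $\mathcal F$, and an open convex set $C_z\subseteq\mathcal F$, possibly empty, for each example $z$. We assume that $\mathrm{err}(f,z)=1[f\notin C_z]$ is jointly measurable, and put*

$$R(f)=E_{z\sim\nu}[\mathrm{err}(f,z)],\qquad R_S(f)=\frac1n\sum_{i=1}^n\mathrm{err}(f,z_i).$$

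*For $I\subseteq[n]$ let $K_I=\bigcap_{i\in I}C_{z_i}$, with $K_\emptyset=\mathcal F$. The set $I$ is consistent if $K_I\ne\emptyset$. In that case $P(K_I)>0$, and we put $Q_I=P(\cdot\mid K_I)$.*

The following are convex problems.

- *Halfspaces:* $C_{(x,y)}=\{f: y\,f\cdot(x,1)>0\}$. Counting ties as errors does not change $R^*$, because the bias can be perturbed.
- *Multi-class and structured prediction*, with a feature map $\Psi$ and any finite label set: $C_{(x,y)}=\{f: f\cdot\Psi(x,y)>f\cdot\Psi(x,y')\text{ for all }y'\ne y\}$.
- *Ranking* a pair or a list: $C_{(x_1,\dots,x_k)}=\{f:f\cdot x_1>\dots>f\cdot x_k\}$.
- *Regression up to a tolerance $\tau$*, in any norm: $C_{(A,y)}=\{f:\|Af-y\|<\tau\}$.

**Definition 2** *The depth $D_Q(f)$ is the infimum of $Q(H)$ over the closed halfspaces $H\subseteq\mathbb R^d$ that contain $f$.*

This is the depth of Tukey (1975). It equals the predicate depth for linear threshold functions (Gilad-Bachrach and Burges, 2013, Theorem 7).

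Besides Helly's theorem and Bernstein's inequality, we use three known results. We write $|G|$ for the volume of $G\subseteq\mathbb R^d$.

**(F1)** The mean of a log-concave probability density has depth at least $1/e$ (Grünbaum, 1960; Caplin and Nalebuff, 1991).

**(F2)** For probability measures $\rho,Q$ and a function $\psi$ bounded above, $E_\rho[\psi]\le KL(\rho\|Q)+\ln E_Q[e^\psi]$. This is the Donsker–Varadhan inequality.

**(F3)** Let $G$ be a bounded convex set of positive volume, and let $\Omega(G)=\{\xi:\sup_{g\in G}\xi\cdot g-\inf_{g\in G}\xi\cdot g\le1\}$. Then

$$4^{-d}\,\frac{\pi^d}{d!}\le|G|\,|\Omega(G)|\le\frac{\pi^d}{d!}.$$

To obtain (F3), note that $\Omega(G)$ is the polar of $G-G$. The inequalities of Brunn–Minkowski and of Rogers and Shephard (1957) give $2^d|G|\le|G-G|\le4^d|G|$. Every origin-symmetric convex body $B$ satisfies $\pi^d/d!\le|B||B^\circ|\le(2\pi)^d/d!$, by Kuperberg (2008) and the Blaschke–Santaló inequality.

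### 2.1 Depth and Relative Entropy

The logarithm in (3) comes from the following lemma.

**Lemma 3** *Let $Q$ have a log-concave density $q$, and let $D_Q(f)>0$. There is a probability measure $\rho$, with a density proportional to $e^{\xi\cdot g}q(g)$ for some $\xi$, such that $\rho$ has mean $f$ and*

$$KL(\rho\|Q)\le\ln(1/D_Q(f)).$$

*Moreover, $\rho\{g\notin C\}\ge1/e$ for every convex set $C$ that does not contain $f$.*

**Proof** Let $Z(\xi)=E_Q[e^{\xi\cdot(g-f)}]$. The integrand is at least one on a halfspace containing $f$, so $Z(\xi)\ge D_Q(f)$.

Since the depth is positive, $f$ is interior to the support of $Q$. Hence $Z(\xi)\to\infty$ as $\|\xi\|\to\infty$. By Fatou's lemma $Z$ is lower semicontinuous, so it has a minimizer $\xi$. Integrable log-concave functions decay exponentially. Therefore $Z$ is finite and differentiable near $\xi$, and $\nabla Z(\xi)=0$.

It follows that the density $e^{\xi\cdot(g-f)}q(g)/Z(\xi)$ has mean $f$. Its divergence from $Q$ is $-\ln Z(\xi)$. For the last claim, separate $f$ from $C$ by a hyperplane and apply (F1). ■

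### 2.2 Stability under Subsampling

Deleting one example can increase the mass of the version space by an arbitrarily large factor. Nevertheless, the expected reciprocal of this mass is stable under random deletion. We need the following form of Helly's theorem.

**Lemma 4** *Let finitely many convex sets $C_i\subseteq\mathbb R^d$ have a nonempty intersection that is disjoint from a convex set $A$. Then the intersection of some at most $d$ of them is disjoint from $A$.*

**Proof** By Helly's theorem, some at most $d+1$ members of $\{C_i\}\cup\{A\}$ have empty intersection. One of them must be $A$. ■

**Theorem 5** ***Subsampling***

*Let $I$ be consistent. Let $T$ contain each $i\in I$ independently, with probabilities that are all at least $\theta$. Then*

$$E_T\left[\frac1{P(K_T)}\right]\ge\frac{(\theta/3)^{3d}}{P(K_I)}.$$

**Proof** We first replace probabilities by volumes. Let $M=\sup_{K_I}p$, which is positive and finite. By Lemma 4 with $A=\{p>M\}$, there is a set $B\subseteq I$ of at most $d$ indices such that $p\le M$ on $K_B$. Let $U=\{p>Me^{-d}\}$ and $G_T=K_T\cap U$. These sets are convex, open, nonempty and bounded.

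Let $t>d$ and $0<\gamma<d$, and choose $g_0\in K_I$ with $p(g_0)\ge Me^{-\gamma}$. By log-concavity, the homothety with center $g_0$ and ratio $(d-\gamma)/t$ maps $K_T\cap\{p>Me^{-t}\}$ into $G_T$. Letting $\gamma\to0$ shows that this set has volume at most $(t/d)^d|G_T|$. For $t\le d$ it is a subset of $G_T$. Hence, if $B\subseteq T$,

$$P(K_T)=M\int_0^\infty e^{-t}\,|K_T\cap\{p>Me^{-t}\}|\,dt\le M|G_T|\left(1+\frac{d!}{d^d}\right)\le2M|G_T|.$$

Also $P(K_I)\ge Me^{-d}|G_I|$. With (F3) this gives, whenever $B\subseteq T$,

$$\frac{P(K_I)}{P(K_T)}\ge\frac{|G_I|}{2e^d|G_T|}\ge\frac{1}{2(4e)^d}\cdot\frac{|\Omega(G_T)|}{|\Omega(G_I)|}. \tag{4}$$

Now fix $\xi\in\Omega(G_I)$, and let $b$ be the supremum of $\xi\cdot g$ on $G_I$. Lemma 4 with $A=U\cap\{g:\xi\cdot g>b\}$ gives at most $d$ indices whose presence in $T$ ensures that the supremum on $G_T$ is also $b$. At most $d$ further indices preserve the infimum. So with probability at least $\theta^{3d}$ we have both $B\subseteq T$ and $\xi\in\Omega(G_T)$. Integrating over $\xi$ gives

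$$E_T\big[1[B\subseteq T]\,|\Omega(G_T)|\big]\ge\theta^{3d}|\Omega(G_I)|.$$

Combine this with (4), and use $2(4e)^d\le3^{3d}$. ■

### 2.3 The Posterior as a Prior

On noisy data the learner chooses the consistent set after seeing the sample, so we must control all the posteriors $Q_I$ together. Let $I(g)=\{i:g\in C_{z_i}\}$ and define a measure on $\mathcal F$ by

$$W_S(dg)=\frac{P(dg)}{P(K_{I(g)})}.$$

If $g\in K_I$ then $K_{I(g)}\subseteq K_I$. Therefore

$$Q_I\le W_S\quad\text{for every consistent }I. \tag{5}$$

A PAC-Bayesian proof needs only one property of its prior, a bound on an exponential moment. The next theorem gives such a bound for $W_S$, although $W_S$ depends on the entire sample.

**Theorem 6** ***Posterior as Prior***

*Let $0<\theta<1$ and $A\ge\theta$. Let $a(g,z)\ge0$ be measurable, with $\theta\le a(g,z)\le A$ whenever $g\in C_z$. Assume that $E_z[a(g,z)]\le1-\theta R(g)$ for every $g\in\mathcal F$. Then*

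$$E_S\int\prod_{i=1}^na(g,z_i)\,W_S(dg)\le\left(\frac{3A}{\theta}\right)^{3d}.$$

**Proof** Put $b(g,z)=a(g,z)-\theta\,1[g\in C_z]$. Then $b\ge0$ and $E_z[b(g,z)]\le1-\theta$. Define

$$\Phi_S(g)=\sum_{T\subseteq[n]}\theta^{\#T}\,\frac{1[g\in K_T]}{P(K_T)}\prod_{i\notin T}b(g,z_i),$$

where terms with $g\notin K_T$ are zero. In the term indexed by $T$, take the expectation over the examples outside $T$ first, and then integrate over $g$. This gives

$$E_S\int\Phi_S\,dP\le\sum_T\theta^{\#T}(1-\theta)^{n-\#T}=1 .$$

For fixed $S$ and $g$, only the sets $T\subseteq I(g)$ contribute, and

$$\Phi_S(g)=\prod_{i=1}^na(g,z_i)\cdot E_T\left[\frac1{P(K_T)}\right].$$

Here $T$ contains each $i\in I(g)$ independently with probability $\theta/a(g,z_i)\ge\theta/A$. By Theorem 5, the last expectation is at least $(\theta/3A)^{3d}/P(K_{I(g)})$. ■

For a function $X(g,z)$ we write $\bar X(g)=E_z[X(g,z)]$ and $\hat X(g)=\frac1n\sum_iX(g,z_i)$. Section 3 uses Theorem 6 in the following form.

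**Lemma 7** *Fix a measurable $X(g,z)\in[-1,1]$ and $\lambda,\theta\in(0,1/4]$. Let $V(g)=E_z[X(g,z)^2]$. With probability at least $1-\delta$, for every consistent $I$ and every probability measure $\rho$ on $\mathcal F$,*

$$\lambda E_\rho[\bar X-\hat X]\le E_\rho[\lambda^2V+2\theta R]+\frac{KL(\rho\|Q_I)+3d\ln(6/\theta)+\ln(1/\delta)}{n}.$$

**Proof** Let $a=\exp(\lambda(\bar X-X)-\lambda^2V-2\theta R)$. Then $1/4\le a\le2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $E_z[e^{-\lambda X}]\le e^{-\lambda\bar X+\lambda^2V}$. Thus $E_z[a]\le e^{-2\theta R}\le1-\theta R$.

By Theorem 6 and Markov's inequality, $\int\prod_ia(g,z_i)\,W_S(dg)\le(6/\theta)^{3d}/\delta$ with probability at least $1-\delta$. Now apply (5) and (F2). ■

### 2.4 Convex Energy Functions

Theorem 6 also applies to the Boltzmann posteriors that motivated (1). Let $l(g,z)$ be a jointly measurable loss that is finite, nonnegative and convex in $g\in\mathcal F$. Put $L_S(g)=\sum_il(g,z_i)$, and let $Q^l_S$ have density $q\propto p\,e^{-L_S}$. We assume no bound on the loss or on its Lipschitz constant. The function $X$ used to evaluate a hypothesis need not be convex or related to $l$.

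**Theorem 8** ***Generalization Bounds for Convex Energies***

*Fix $\kappa>0$ and a measurable $X(g,z)\in[0,1]$. With probability at least $1-\delta$, for every probability measure $\rho$ on $\mathcal F$,*

$$(1-e^{-\kappa})E_\rho[\bar X]\le\kappa E_\rho[\hat X]+\frac1n\left[KL(\rho\|Q^l_S)+(d+1)\ln\left(1+\frac{E_\rho[L_S]}{d}\right)+(5+6\kappa)d+\ln\frac1\delta\right].$$

For $\rho=Q_S^l$ the divergence vanishes. The remaining complexity term depends only on the dimension and on the logarithm of the training loss.

**Proof** Let $a=e^{-\kappa X}/E_z[e^{-\kappa X}]$. Then $e^{-\kappa}\le a\le e^\kappa$, $E_z[a]=1$, and $\ln a\ge(1-e^{-\kappa})\bar X-\kappa X$.

Fix $\beta\in(0,1)$ and form a new convex problem. Its prior $P_\beta$ has density proportional to $p^\beta$. Its examples are pairs $(z,\tau)$, where $\tau$ is an independent exponential variable of mean one, and $C_{z,\tau}=\{g:\beta l(g,z)<\tau\}$.

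The function $a(g,z)1[g\in C_{z,\tau}]$ satisfies the assumptions of Theorem 6 with $\theta=e^{-\kappa}$ and $A=e^\kappa$. Writing $K=\bigcap_iC_{z_i,\tau_i}$, we obtain

$$E_S\int\prod_ia(g,z_i)\;E_\tau\left[\frac{1[g\in K]}{P_\beta(K)}\right]P_\beta(dg)\le27^de^{6\kappa d}. \tag{6}$$

Since $\Pr_\tau[g\in K]=e^{-\beta L_S(g)}$, the Cauchy–Schwarz inequality gives

$$E_\tau\left[\frac{1[g\in K]}{P_\beta(K)}\right]P_\beta(dg)\ge\frac{e^{-2\beta L_S(g)}P_\beta(dg)}{\int e^{-\beta L_S}dP_\beta}=e^{-\beta L_S(g)}\frac{q(g)^\beta}{\int q^\beta}\,dg .$$

Every log-concave probability density $q$ satisfies $q(\beta u+(1-\beta)g)\ge q(u)^\beta q(g)^{1-\beta}$. Integrating over $u$ yields

$$q(g)^{1-\beta}\int q^\beta\le\beta^{-d}. \tag{7}$$

Hence the left side of (6) is at least $E_S\int\prod_ia(g,z_i)\,\beta^de^{-\beta L_S(g)}\,Q^l_S(dg)$.

We now integrate over $\beta$. Restricting to $\beta\le d/(d+L)$ shows that

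$$\int_0^1\beta^de^{-\beta L}d\beta\ge \frac{e^{-d}}{d+1}\left(1+\frac Ld\right)^{-(d+1)}.$$

Since $(d+1)(27e)^d\le e^{5d}$, it follows that

$$E_S\int\prod_ia(g,z_i)\left(1+\frac{L_S(g)}d\right)^{-(d+1)}Q^l_S(dg)\le e^{(5+6\kappa)d}.$$

Markov's inequality, (F2) and the concavity of the logarithm complete the proof. ■

**Corollary 9** *Suppose that $l\ge\mathrm{err}$, as holds for the hinge loss. With probability at least $1-\delta$, for every $f\in\mathcal F$,*

$$R(f)\le c\,\frac{L_S(f)+d+\ln(1/D_{Q^l_S}(f))+\ln(1/\delta)}{n}.$$

**Proof** We may assume that the depth is positive. Take $\rho$ from Lemma 3, and denote its density by $\rho$ as well. Apply (7) to $\rho$ at the point $f$, use Jensen's inequality, and let $\beta\to1$. This gives $E_\rho[-\ln\rho]\le-\ln\rho(f)+d$.

The function $-\ln\rho-L_S$ is convex and $\rho$ has mean $f$, so $E_\rho[L_S]\le L_S(f)+d$. Also $R(f)\le eE_\rho[R]$ by Lemma 3. Now apply Theorem 8 with $X=\mathrm{err}$ and $\kappa=1$. ■

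### 2.5 Shallow Hypotheses Can Generalize Poorly

In a convex problem, a small training error alone guarantees nothing, even in the plane.

**Theorem 10** *For all integers $n\ge1$ and $N\ge4$ there are a convex problem of dimension two and a distribution with $R^*=0$ such that, with probability at least $1-1/e$, some $f$ satisfies*

$$R_S(f)=0,\qquad D_{Q_{[n]}}(f)\ge N^{-4},\qquad R(f)=1-N^{-1/n}.$$

**Proof** Let $P$ be uniform on the open disc $\mathcal F$ of radius two about the origin, and let $v_1,\dots,v_N$ be equally spaced unit vectors. An example is a set $z\subseteq[N]$ that omits each index independently with probability $N^{-1/n}$. Let $C_z=\{g\in\mathcal F:v_j\cdot g<1\text{ for all }j\in z\}$. Then $R(0)=0$ and $R(v_j)=1-N^{-1/n}$.

Each index is absent from the whole sample with probability $1/N$, independently of the others. So with probability at least $1-1/e$ some index $j$ is absent. In that case $K_{[n]}$ contains the open disc about $v_j$ of radius $r=1-\cos(2\pi/N)\ge8/N^2$. Every halfplane containing $v_j$ contains half of this disc, so the depth of $v_j$ is at least $r^2/8\ge N^{-4}$. ■

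Thus a consistent hypothesis of depth at least $\alpha$ can have error of order $\min\{1,\ln(1/\alpha)/n\}$. The depth term in (3) has the correct order for convex problems.

## 3. Selecting an Optimal Hypothesis

We now turn to the selection rule and to the main result.

> **Algorithm 1** Deep Selection
>
> **Inputs:** A sample $S$ and a log-concave prior $P$.
>
> **Output:** A hypothesis $f\in\mathcal F$.
>
> **Algorithm:**
> 1. Find a minimizer $g$ of $R_S$, and let $I=I(g)$.
> 2. Return the mean of $Q_I$, or any other $f$ with $D_{Q_I}(f)\ge e^{-d}$.

The mean qualifies by (F1), and so does the Tukey median. To allow for an inexact first step, define for a consistent set $I$

$$\eta(I)=\frac{n-\#I}{n}-\min_{g\in\mathcal F}R_S(g)\ \ge0 .$$

This is the fraction of the sample discarded beyond the necessary minimum.

**Theorem 11** ***The Deep Selection Theorem***

*There is an absolute constant $c$ such that the following holds for every convex problem of dimension $d$, every distribution $\nu$, every $n\ge1$ and every $\delta\in(0,1)$. With probability at least $1-\delta$, for all consistent $I\subseteq[n]$ and all $f\in\mathcal F$,*

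$$R(f)\le R^*+c\left(\eta(I)+\sqrt{\frac{R^*\,(d+\ln(1/\delta))}{n}}+\frac{d+\ln(1/\delta)+\ln(1/D_{Q_I}(f))}{n}\right).$$

*In particular, the output of Algorithm 1 satisfies $R(f)\le R^*+c\,\varepsilon$, and halfspaces are properly learnable at the optimal agnostic rate (2).*

Applying Lemma 7 directly to the error would leave a logarithm under the square root. Instead we compare each hypothesis with a nearby anchor that does not depend on the sample. We control the anchors by chaining and apply Lemma 7 only to the difference. Two lemmas prepare the proof.

### 3.1 Packing the Nearly Optimal Hypotheses

Let $\mathrm{dist}(g,g')=\Pr_z[\mathrm{err}(g,z)\ne\mathrm{err}(g',z)]$ and $\mathcal F_s=\{g\in\mathcal F:\Delta(g)\le s\}$. The packing numbers of $\mathcal F$ admit no bound in terms of $d$ and the scale. Those of $\mathcal F_s$ do, and the bound involves only the ratio $R^*/s$.

**Lemma 12** ***Packing***

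*Let $s>0$, and let $\mathcal N\subseteq\mathcal F_s$ have pairwise distances greater than $18s$. Then*

$$\#\mathcal N\le2\big(14(1+R^*/s)\big)^d .$$

**Proof** We may assume that $\mathcal N$ is finite and nonempty. Let $H$ be its convex hull, and let $C'_z$ be the convex hull of $\mathcal N\cap C_z$. These sets are compact and $C'_z\subseteq C_z$. A member of $\mathcal N$ lies in $C'_z$ exactly when it lies in $C_z$. Every $v\in H$ satisfies $\Pr_z[v\notin C'_z]\ge R^*$.

For a finite indexed family $T$ of examples, let $v(T)$ be the unique point of least norm in $H\cap\bigcap_{z\in T}C'_z$, provided this set is nonempty. By Lemma 4 with $A=\{u\in H:\|u\|<\|v(T)\|\}$, some subfamily $B\subseteq T$ of at most $d$ examples has $v(B)=v(T)$. We call $B$ a basis of $T$. Every $T'$ with $B\subseteq T'\subseteq T$ has $v(T')=v(T)$.

Draw $m=\lfloor d/s\rfloor$ independent examples. For $g\in\mathcal N$, let $T_g$ consist of those on which $g$ is correct, and put

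$$v_g=v(T_g),\qquad e_g=\Pr_z[g\in C'_z,\ v_g\notin C'_z].$$

We claim that $E[e_g]\le d/(m+1)\le s$. Take $m+1$ examples and fix a basis of those on which $g$ is correct. Hold out one example as $z$, and compute $v_g$ from the others. The event in the definition of $e_g$ can occur only if the held-out example is in the basis. The claim follows by exchangeability.

Let $k=4d(1+R^*/s)$. Call $g$ *good* if $e_g\le4s$ and $g$ errs on at most $k$ of the $m$ examples. Since $mR(g)\le k/4$, Markov's inequality shows that each $g$ is good with probability at least $1/2$. Fix a sample for which at least half of $\mathcal N$ is good.

For a good $g$, the probability that $C'_z$ contains exactly one of $g$ and $v_g$ is

$$2e_g+R(g)-\Pr_z[v_g\notin C'_z]\le8s+\Delta(g)\le9s .$$

Hence distinct good hypotheses have distinct points $v_g$.

Finally, let $T$ contain each of the $m$ examples independently with probability $\sigma=d/(k+d)$. For a good $g$, consider the event that $T$ contains a fixed basis of $T_g$ and is contained in $T_g$. It has probability at least $\sigma^d(1-\sigma)^k$, and it implies $v(T)=v_g$. These events are therefore disjoint, and the number of good hypotheses is at most

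$$\sigma^{-d}(1-\sigma)^{-k}\le\big(e(1+k/d)\big)^d\le\big(14(1+R^*/s)\big)^d .\qquad■$$

From now on, let $\Lambda=1+R^*/\varepsilon$. By (2), $hR^*/\varepsilon\le\sqrt{nhR^*}$, and so

$$h\Lambda\le n\varepsilon,\qquad R(g)/\Lambda\le\Delta(g)+\varepsilon\quad\text{for every }g. \tag{8}$$

Fix $f_0$ with $\Delta(f_0)\le\varepsilon$, and write $\Gamma(g)=R(g)-R_S(g)$.

**Lemma 13** ***Anchors***

*There is a measurable map $u:\mathcal F\to\mathcal F$, with finite range and independent of $S$, such that $\mathrm{dist}(g,u(g))\le36(\Delta(g)+\varepsilon)$ for every $g$. Moreover, with probability at least $1-\delta$,*

$$\Gamma(u(g))-\Gamma(f_0)\le c\,\varepsilon\quad\text{for every }g.$$

**Proof** Let $s_j=2^j\varepsilon$ for $j\ge0$, and let $J$ be the least $j$ with $s_j\ge R^*$. Then $2^J\le2\Lambda$.

For $j<J$, let $\mathcal N_j$ be a maximal subset of $\mathcal F_{s_j}$ with pairwise distances greater than $18s_j$. By Lemma 12, $\ln\#\mathcal N_j\le5d(J-j)$. For $j\ge J$, let $\mathcal N_j=\{f_0\}$. In both cases every $g\in\mathcal F_{s_j}$ is within $18s_j$ of $\mathcal N_j$. For $j\ge J$ this holds because $\mathrm{dist}(g,f_0)\le R(g)+R(f_0)\le4s_j$.

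Given $g$, take the least $j$ with $\Delta(g)\le s_j$, and let $u(g)$ be the first member of $\mathcal N_j$ within $18s_j$ of $g$. Since $s_j\le2\Delta(g)+\varepsilon$, the distance bound follows.

For $j<J$, link each $w\in\mathcal N_j$ to some $w'\in\mathcal N_{j+1}$ with $\mathrm{dist}(w,w')\le36s_j$. Put $t=J-j$ and $x_t=\ln(2^t\,\#\mathcal N_j/\delta)\le6th$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every link satisfies

$$\Gamma(w)-\Gamma(w')\le\sqrt{\frac{72s_jx_t}{n}}+\frac{2x_t}{n}.$$

The links lead from every anchor to $f_0$. Summing along them gives

$$\Gamma(u(g))-\Gamma(f_0)\le c\sqrt{\frac{s_Jh}{n}}\sum_{t\ge1}\sqrt{t2^{-t}}+\frac{12h}{n}\sum_{t=1}^Jt .$$

The first sum converges and the second is at most $2^J$. By (8), $2^Jh/n\le2\varepsilon$ and $s_Jh/n\le2\varepsilon^2$. So the right side is at most $c\,\varepsilon$. ■

### 3.2 From the Posterior to a Single Hypothesis

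The usual passage from a log-concave measure to its mean multiplies the error by $e$. We arrange for this factor to multiply only the disagreement between two random hypotheses, which we show is small.

**Proof of the Deep Selection Theorem (Theorem 11)**

We use the event of Lemma 13 and two events from Lemma 7. None of them depends on $I$ or $f$. Together they have probability at least $1-3\delta$. This suffices, since replacing $\delta$ by $\delta/3$ changes only $c$.

Let $I$ be consistent and let $D_{Q_I}(f)>0$. Take $\rho$ from Lemma 3, applied to $Q_I$ and $f$, and put

$$\zeta=\eta(I)+\varepsilon+\frac{\ln(1/D_{Q_I}(f))}{n}.$$

Then $\rho(K_I)=1$ and $KL(\rho\|Q_I)\le n\zeta$. We must show that $\Delta(f)\le c\,\zeta$.

*Step 1: the excess error of $\rho$.* Apply Lemma 7 with

$$X(g,z)=\mathrm{err}(g,z)-\mathrm{err}(u(g),z),\qquad\lambda=\frac1{144},\qquad\theta=\frac{\lambda}{8\Lambda}.$$

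Lemma 13 gives $\lambda V\le(\Delta+\varepsilon)/4$. By (8), $2\theta R/\lambda\le(\Delta+\varepsilon)/4$ and $3d\ln(6/\theta)+\ln(1/\delta)\le ch\Lambda\le cn\varepsilon$. Dividing the conclusion of Lemma 7 by $\lambda$, we get

$$E_\rho[\Gamma(g)-\Gamma(u(g))]\le\tfrac12E_\rho[\Delta]+c\,\zeta .$$

By Lemma 13, the same bound holds with $f_0$ in place of $u(g)$. On the other hand, every $g\in K_I$ has $R_S(g)-R_S(f_0)\le\eta(I)$, and therefore

$$\Gamma(g)-\Gamma(f_0)\ge\Delta(g)-\varepsilon-\eta(I).$$

Combining the two inequalities gives

$$E_\rho[\Delta]\le c\,\zeta . \tag{9}$$

*Step 2: the disagreement within $\rho$.* Consider the convex problem of dimension $2d$ with prior $P\times P$ and sets $C_z\times C_z$. Its posterior for $I$ is $Q_I\times Q_I$, and the error of a pair $(g,g')$ is at most $R(g)+R(g')$. Apply Lemma 7 to this problem with

$$Y((g,g'),z)=1[g\notin C_z,\ g'\in C_z],\qquad\lambda=\frac14,\qquad\theta=\frac1{4\Lambda},$$

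and with the measure $\rho\times\rho$. Here $V=\bar Y$, and the divergence is $2KL(\rho\|Q_I)$. Using (8) as before,

$$\tfrac3{16}E_{\rho\times\rho}[\bar Y]\le\tfrac14E_{\rho\times\rho}[\hat Y]+E_\rho[\Delta]+c\,\zeta .$$

Let $g,g'\in K_I$. An example counted by $\hat Y(g,g')$ lies outside $I$, and $g'$ is correct on it. All the training errors of $g'$ also lie outside $I$. Hence

$$\hat Y(g,g')\le\frac{n-\#I}{n}-R_S(g')\le\eta(I).$$

Together with (9), this gives

$$E_{\rho\times\rho}[\bar Y]\le c\,\zeta . \tag{10}$$

*Step 3: the error of $f$.* Let $\omega(z)=\rho\{g\notin C_z\}$. If $f$ errs on $z$, then $\omega(z)\ge1/e$ by Lemma 3. So for every $z$,

$$\mathrm{err}(f,z)\le\omega(z)+e\,\omega(z)(1-\omega(z)).$$

Taking the expectation over $z$ gives $R(f)\le E_\rho[R]+eE_{\rho\times\rho}[\bar Y]$. By (9) and (10), this is at most $R^*+c\,\zeta$.

For Algorithm 1 we have $\eta(I)=0$ and $\ln(1/D_{Q_I}(f))\le d$, which proves the last statement. ■

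### 3.3 Implementation Issues

Algorithm 1 needs neither $R^*$ nor $\delta$, and it calls an empirical risk minimizer once. The anchors and the measure $\rho$ appear only in the analysis.

Minimizing the training error of a halfspace is NP-hard when the dimension varies (Ben-David et al., 2003). This obstacle applies to all proper agnostic learners, and we do not remove it. If a heuristic is used instead, the term $\eta(I)$ accounts for its suboptimality.

The second step can be carried out by sampling from a log-concave distribution (Lovász and Vempala, 2007). A crude estimate of the mean is enough, since the required depth is only $e^{-d}$.

## 4. Relation to Previous Work

In this section we compare our results with the closest earlier ones and name the sources of the ideas in the proofs.

### 4.1 Depth and Classification

The mean of the version space is the Bayes point of Herbrich et al. (2001). Gilad-Bachrach et al. (2004) analyzed it through the Tukey depth in the noise-free case. Gilad-Bachrach and Burges (2013) introduced the predicate depth, proved (1), and asked for extensions to regression, multi-class classification and ranking.

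These works compare a deep hypothesis with the Bayes or the Gibbs classifier, up to a multiplicative factor. Theorem 11 compares it additively with the best hypothesis in the class. It also gives the three extensions for the zero-one losses listed after Definition 1.

### 4.2 Optimal Rates and Proper Learning

The general bound for empirical risk minimization exceeds (2) by a factor $\sqrt{\ln(1/R^*)}$ in the dimension part of the first term, and by a factor $\ln(n/d)$ in that of the second. Hanneke et al. (2024) showed that for some classes every proper learner pays the first factor. The general optimal learner of Mathiasen et al. (2026) therefore cannot always be proper.

Bousquet et al. (2020) proved that the support vector machine is optimal for noise-free halfspaces, by viewing it as a stable compression scheme. That argument does not extend directly to noisy data, because deleting an example outside the compression set can change which consistent subset is largest.

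For multi-class linear predictors, Daniely and Shalev-Shwartz (2014) showed that some empirical risk minimizers pay a logarithm of the number of labels. They avoided this through compression, at the cost of a logarithm of the accuracy. Theorem 11 has neither logarithm.

For general convex constraints, the closest result is the sampling-and-discarding bound of Campi and Garatti (2011). With $k$ discarded constraints it contains the factor $\binom{k+d-1}{k}$, which places $d\ln(1+k/d)$ under the square root where we have $d$.

### 4.3 PAC-Bayesian Bounds

Priors that depend on the data have been obtained by holding out examples (Ambroladze et al., 2007), by localization (Catoni, 2007), and from the stability of Gibbs distributions with bounded losses (Rivasplata et al., 2020). The proof of Theorem 6 averages the hold-out construction over all subsets. Theorem 5 is what shows that this average dominates the full posterior. There is no conflict with the lower bound of Livni and Moran (2020), which concerns priors that do not depend on the sample.

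Chaining was combined with PAC-Bayesian bounds by Audibert and Bousquet (2007). Bounds for pairs of hypotheses were used to study majority votes by Lacasse et al. (2007). The random thresholds in Theorem 8 are the auxiliary variables of slice sampling (Neal, 2003). The inequality between depth and the Cramér transform behind Lemma 3 is standard in the study of random polytopes (Dyer et al., 1992).

### 4.4 Random Sampling in Geometry

The count of bases in Lemma 12 is the argument of Clarkson and Shor (1989), as applied to optimization with few violated constraints by Matoušek (1995). Theorem 6 can be read as a version of this argument for volumes. The leave-one-out step appears in Calafiore and Campi (2005).

Bounding a packing through a random sample goes back to Haussler (1995), with refinements for shallow sets by Dutta et al. (2016). Those bounds assume a finite VC dimension. Lemma 12 uses near-optimality instead: it forces a one-sided approximation of a hypothesis to be two-sided.

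## 5. Discussion

We asked whether a learner loses anything by returning a single deep hypothesis. For halfspaces it loses at most a constant factor in the worst-case excess error, at every noise level and under every log-concave prior of full support. The same upper bound holds for all convex problems. There the cost of a shallow choice is logarithmic in the inverse depth, and this order is tight.

We have not optimized the constant in Theorem 11, and the value given by our proof is large. Our bounds also depend on the dimension, so a kernel version would need a different parameter, such as a margin. Finally, the predicate depth is defined for arbitrary classes. We do not know whether the rate (2) is properly attainable, up to a factor depending only on $\alpha$, in every VC class where each posterior has a hypothesis of predicate depth at least $\alpha$.
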